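# SGD with Large Learning Rates in Deep Networks: Learned Features & Accelerated Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant stepsize far above the stability threshold is known to accelerate gradient methods on the cross-entropy loss. Existing proofs cover linear models, two-layer networks with frozen output weights on linearly separable data, and the kernel regime. Whether the phenomenon extends to deep architectures was left open by Emmanouilidis et al. (2026b). We answer this question for a linear head on a scale-invariant backbone of any depth, with all weights trained by SGD at one stepsize $\eta$. Either the backbone degenerates, by losing its smoothness or the margin of its features, or SGD stabilizes within $\mathrm{polylog}(\eta)$ steps and then converges at rate $\mathcal O(1/(\eta t))$. The direction that separates the features may change arbitrarily during training. Tuning $\eta$ gives loss $\mathcal O(T^{-2})$, and even $\exp(-T^{\Omega(1)})$. For reversible networks with a Fourier feature layer we show that degeneration is impossible, so acceleration holds for distinct inputs with arbitrary labels. The main tool is a perceptron theorem for learned features, which is false without normalization.

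**Keywords:** Edge of Stability, Large Stepsizes, SGD, Normalized Networks

## 1. Introduction

Neural networks are trained with the recursion
$$W_{t+1}=W_t-\eta g_t,\qquad \mathbb E[g_t\mid W_t]=\nabla L(W_t),$$
often at stepsizes for which the loss oscillates. This regime is called the *Edge of Stability* (EoS; Cohen et al., 2021). For separable classification it is provably useful. Wu et al. (2024) showed that gradient descent (GD) with $\eta\propto T$ reaches loss $\widetilde{\mathcal O}(T^{-2})$ in $T$ steps, and Emmanouilidis et al. (2026b) proved an $\mathcal O(T^{-2})$ rate for SGD.

These results descend from the perceptron theorem of Novikoff (1962). They use one fixed direction along which every update makes progress, however large the update is. A deep network need not have such a direction. Its hidden layers may separate the data at every iteration, yet one large step can replace the features and undo what the last layer has learned. This leads to the question we study:

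> *Can large stepsizes accelerate SGD when the features are learned too?*

We show that they can if the hidden layers are normalized.

**Our contributions.**

1. **A perceptron theorem for learned features.** For every $\eta\ge1$, SGD reaches zero training error in polynomially many steps, unless the backbone degenerates first. The bound does not depend on $\eta$, and it requires no common separator (Theorem 4.1).
2. **Stabilization and acceleration at any depth.** Under the same alternative, SGD leaves the EoS phase in $\mathrm{polylog}(\eta)$ steps and stays stable. This gives a stretched-exponential rate (Theorem 4.2, Corollary 4.3). To our knowledge, constant-stepsize rates of this type were previously available only for linear predictors.
3. **Normalization is needed.** If scale invariance is dropped and all other hypotheses are kept, SGD can cycle forever at loss $\Omega(\eta)$ (Proposition 4.4).
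4. **Architectures that cannot degenerate.** We rule out degeneration for two families of deep networks. One of them fits arbitrary labels at a width independent of $\eta$ and $T$ (Section 5).

## 2. Problem Setup & Assumptions

We are given examples $(x_i,y_i)$, $i\in[n]$, with labels in $[K]$, $K\ge2$. The network consists of a backbone $h(\theta;x)$ and a linear head $V$. With $W=(V,\theta)$,
$$f(x;W)=V^\top h(\theta;x),\qquad \ell_i(W)=\log\sum_{k=1}^K e^{f_k(x_i;W)}-f_{y_i}(x_i;W),\qquad L=\frac1n\sum_{i=1}^n\ell_i .$$
We also use $G=\frac1n\sum_i(1-e^{-\ell_i})\le L$. The training error is at most $2G$. Norms are Euclidean or Frobenius, and derivatives carry the operator norm.

All weights follow
$$W_{t+1}=W_t-\eta\sum_{i=1}^n\omega_{t,i}\nabla\ell_i(W_t),\tag{SGD}$$
where $\omega_{t,i}$ is the fraction of the minibatch equal to example $i$. We use only that $\omega_t$ is a probability vector with conditional mean $(1/n,\dots,1/n)$ given the past. This covers sampling with replacement at every batch size, and also full-batch GD.

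**Blanket Assumptions.** The first assumption is the usual model of weight normalization and layer normalization (Salimans and Kingma, 2016; Ba et al., 2016; Arora et al., 2019).

**Assumption 2.1 (Scale invariance).** $h(c\theta;x)=h(\theta;x)$ for all $c>0$ and $\theta\neq0$.

**Assumption 2.2 (Initial scale).** $\eta\ge1$, and for some $\lambda\in(0,1]$ we have $\|V_0\|\le\eta/\lambda$ and $\|\theta_0\|\ge\lambda\eta$.

Assumption 2.2 does not force the initialization to depend on $\eta$. Take any fixed $W_0$ at which no minibatch gradient with respect to $\theta$ vanishes. By scale invariance these gradients are orthogonal to $\theta_0$. Hence $W_1$ satisfies the assumption with $\lambda$ independent of $\eta$, and all our results hold with time shifted by one step. This first step turns $\theta$ by an angle that tends to $90^\circ$ as $\eta\to\infty$, so the network does not stay near its initialization.

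**Definition 2.3 (Regular backbone).** Let $\beta\ge2$ and $\gamma\in(0,1]$. We call $\theta\ne0$ *regular* if the following hold.

- **Smoothness.** On the ball of radius $\|\theta\|/\beta$ around $\theta$, each $h(\cdot;x_i)$ is $C^2$ with $\|h\|\le1$, $\|\mathrm Dh\|\le\beta/\|\theta\|$ and $\|\mathrm D^2h\|\le\beta/\|\theta\|^2$.
- **Separable features.** Some $U$ with $\|U\|=1$, which may depend on $\theta$, satisfies $(U^\top h(\theta;x_i))_{y_i}-(U^\top h(\theta;x_i))_k\ge\gamma$ for all $i$ and all $k\ne y_i$.

The *degeneration time* is $\zeta=\inf\{t:\theta_t\text{ is not regular}\}\le\infty$. We follow the run only up to time $\zeta$.

The parameters $\beta,\gamma$ can be chosen freely, and we make no assumption on $\zeta$. A linear predictor on separable data is the case $h(\theta;x)=x$, for which $\zeta=\infty$.

Fix $\delta\in(0,1)$. A *constant* is a positive number depending only on $n,K,\beta,\gamma,\lambda,\delta$. The symbol $\lesssim$ hides a constant factor.

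## 3. Prior State of the Art

The closest stochastic result is the following. We quote it for comparison only.

**Theorem 3.1 (Emmanouilidis et al., 2026b).** *Consider a linear predictor on data with $\|x_i\|\le1$ and margin $\gamma\le1$, and let $\eta\geq 1$. With probability at least $1-\delta$, SGD enters a low-loss set at a time $\tau=\widetilde{\mathcal O}(\eta)$ and remains stable. At a fixed time $T>\tau$ it satisfies $L(W_T)\le 24/(\delta\gamma^2\eta(T-\tau))$.*

The same paper, building on Cai et al. (2024), treats two-layer networks. There the output weights are frozen, the data are linearly separable, and the slope of the activation lies in $(1/(1+\gamma),1]$. Wu et al. (2024) allow nonlinear decision boundaries in the kernel regime, at a width that grows with $\eta$.

For full-batch logistic regression, Gong and Li (2026) and Wen et al. (2026) reduced the transition time to a power of $\log\eta$. Both proofs begin by bounding the sum of all update coefficients by $\mathcal O(\eta)$, using the fixed separator. For learned features, obtaining this bound is the main difficulty.

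## 4. Convergence Guarantees

Our first result controls the EoS phase uniformly in the stepsize.

**Theorem 4.1 (Perceptron theorem for learned features).** *Let Assumptions 2.1 and 2.2 hold and let $T\ge2$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t<T\wedge\zeta}G(W_t)\le\frac{C\log^2T}{T^{1/3}},$$
*where $C$ is bounded by a fixed polynomial in $n,K,\beta,1/\gamma,1/\lambda,1/\delta$.*

If $G<1/(2n)$, every example is classified correctly. So within polynomially many steps, SGD either finds such a network or leaves the regular set.

The next result describes the transition to stability.

**Theorem 4.2 (Stabilization).** *Let Assumptions 2.1 and 2.2 hold. There are constants $\sigma\le c_0$, $C$ and $\eta_0$ with the following property. Let $\eta\ge\eta_0$, fix an integer $T$, and put $\tau=\inf\{t:L(W_t)\le\sigma/\eta\}$. With probability at least $1-\delta$, all of the following hold.*

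1. $\tau\wedge\zeta\le C(\log\eta)^{n(K-1)+1}$.
2. *$L(W_t)\le c_0/\eta$ for every $t$ with $\tau\le t<\zeta$.*
3. *If $\tau<T<\zeta$, then*
$$L(W_T)\le\frac{32}{\delta\gamma^2\eta\,(T-\tau)}.$$

Thus learned features admit the same stable-phase rate as in Theorem 3.1, and the transition time falls from $\widetilde{\mathcal O}(\eta)$ to $\mathrm{polylog}(\eta)$.

For $K=2$ the exponent in part 1 is $n+1$. It cannot be lowered below $n-2$ in this generality. Indeed, the theorem includes full-batch logistic regression, whose worst-case transition time is $\Theta((\log\eta)^{n-2})$ for small $\gamma$ in dimension at least $n$ (Wen et al., 2026).

**Corollary 4.3 (Acceleration).** *Let Assumptions 2.1 and 2.2 hold. There is a constant $c$ such that, whenever*
$$\eta_0\le\eta\le\exp\big(cT^{1/(n(K-1)+1)}\big),$$
*with probability at least $1-\delta$ either $\zeta\le T$ or*
$$L(W_T)\le\frac{64}{\delta\gamma^2\eta T}.$$

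For large $T$, the choice $\eta=T$ gives the rate $\mathcal O(T^{-2})$. The largest admissible stepsize gives $\exp(-cT^{1/(n(K-1)+1)})$, which is faster than every power of $T$.

Regularity alone does not imply any of these conclusions.

**Proposition 4.4 (Normalization is needed).** *For every $\eta\ge1$ there are a backbone that is not scale invariant, one training example, and an initial point satisfying Assumption 2.2 with $\lambda=1/5$, such that every iterate is regular with $(\beta,\gamma)=(100,1)$ and $L(W_t)\ge\eta/2$ for all $t$.*

## 5. Large Stepsizes in Deep Neural Networks

We now give two families for which degeneration can be ruled out.

**Reversible networks.** Split the input into halves $(v,v')$, padding with a zero if necessary. Apply any finite number of coupling layers
$$(v,v')\mapsto\big(v',\;v+\Phi_l(v';\theta/\|\theta\|)\big),$$
and call the output $\phi(\theta;x)$ (Dinh et al., 2014; Gomez et al., 2017). Each $\Phi_l$ is an arbitrary $C^2$ function of its input and weights, such as a smooth multilayer perceptron or an attention block. The backbone ends with the Fourier features of Rahimi and Recht (2007):
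$$h(\theta;x)=\nu^{-1/2}\big(\cos\langle\xi_l,\phi(\theta;x)\rangle,\ \sin\langle\xi_l,\phi(\theta;x)\rangle\big)_{l\le\nu}.$$
The frequencies $\xi_l$ are independent standard Gaussian vectors and stay fixed. The head and all coupling layers are trained. Liu et al. (2020) similarly place Fourier features on a backbone designed to keep inputs apart.

**Theorem 5.1 (Arbitrary labels).** *Let the inputs be distinct. Almost surely, for every sufficiently large $\nu$ there are $\beta,\gamma$ such that every $\theta\ne0$ is regular for every labeling. Hence Theorem 4.1, Theorem 4.2 and Corollary 4.3 hold with $\zeta=\infty$.*

**Layerwise normalization with a skip connection.** Let $\theta$ consist of finitely many blocks. Let $g(\theta;x)$ be invariant under positive rescaling of each block, $C^2$ in $\theta$ wherever all blocks are nonzero, and bounded in norm by $1$. Any smooth network whose weight matrices are divided by their norms has this form after scaling its output. Put $h=(x,g)/\sqrt2$.

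**Theorem 5.2 (Layerwise normalization).** *Let the data be linearly separable with $\|x_i\|\le1$. Suppose $\eta\ge1$, $\|V_0\|\le\eta/\lambda$, and each block of $\theta_0$ has norm in $[\lambda\eta,\eta/\lambda]$. Then there are $\beta,\gamma$, independent of $\eta$, for which $\zeta>\eta$ on every run. Hence the alternative $\zeta\le T$ in Corollary 4.3 does not occur when $\eta\ge T$.*

As in Section 2, a fixed initialization meets this hypothesis after one step if no block has a vanishing minibatch gradient.

## 6. Conclusion

Acceleration by large stepsizes does not require fixed features or linearly separable data. For normalized networks of any depth, it occurs with high probability on every run whose backbone stays regular.

The results have three limitations. The constants $C$ and $\eta_0$ obtained for Theorem 4.2 are not polynomial in $n$, unlike the constant in Theorem 4.1. Exact ReLU activations are excluded. Outside the families of Section 5 we do not prove that the backbone stays regular; with layerwise normalization this includes keeping the layer norms comparable.

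## Appendix A. Proof Roadmap

Each step of SGD is a nonnegative combination of gradients of margins. We call the sum of its coefficients the *mass* of the step. Suppose the total mass reaches $M\eta$.

| Ingredient | Conclusion |
|---|---|
| Lemma C.1 | The squared relative steps of $\theta$ sum to $\mathcal O(\log M)$. |
| Lemma C.3 | $\theta$ must travel a relative distance of order $M^{3/4}$. |
| Lemmas C.4 and C.5 | At the relevant resolution, it travels only $\mathcal O(M^{13/20}\log M)$. |
| Lemma C.6 | Once the loss is small, it decreases in expectation. |

The first two rows give Theorem 4.1. The third shows that $M$ is bounded independently of $\eta$. A second use of Lemma C.4 converts this into a bound on time, and Lemma C.6 completes Theorem 4.2.

## Appendix B. Additional Related Work

**Large stepsizes for linear models.** Emmanouilidis et al. (2026a) introduced the stochastic stability framework behind Theorem 3.1. Transition times independent of $\eta$ are studied by Crawshaw and Liu (2026) and Musat and Boumal (2026). Kale et al. (2026) obtain fast rates with increasing or adaptive stepsizes.

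**Normalization.** Arora et al. (2019) showed that the growing norm of scale-invariant weights tunes their learning rate automatically. They prove convergence to stationary points, and choose the stepsize of the remaining weights according to the smoothness. Here the head also uses an arbitrarily large stepsize, and the conclusion concerns the loss itself.

**Borrowed techniques.** The norm-growth identity in Lemma C.1 is the one used by Arora et al. (2019). Lemma C.4 adapts the nested intervals and capacity argument of Gong and Li (2026), and is related to the rank reduction of Wen et al. (2026). Our version allows nonlinear margins and needs no bound on individual gradients, which is essential in Lemma C.5. The stopped and killed processes in Section C.4 follow Emmanouilidis et al. (2026b).

## Appendix C. Proofs of the Convergence Guarantees

### C.1 Notation

Let $j=(i,k)$ range over the $D=n(K-1)$ pairs with $k\ne y_i$. Define
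$$z_j(\theta)=h(\theta;x_i)(e_{y_i}-e_k)^\top,\qquad m_j(W)=\langle V,z_j(\theta)\rangle,\qquad p_j=\frac{e^{-m_j}}{1+\sum_{k'\ne y_i}e^{-m_{(i,k')}}}.$$
We write $m^+$ and $m^-$ for positive and negative parts, and $\mathbb E_t$ for expectation given the history up to $W_t$. For $t<\zeta$,
$$\Delta_t:=W_{t+1}-W_t=\sum_js_{t,j}\nabla m_j(W_t),\qquad s_{t,j}=\eta\,\omega_{t,i}\,p_j(W_t).$$
The mass $s_t=\sum_js_{t,j}$ satisfies
$$s_t\le\eta\min\{1,nL(W_t)\},\qquad \mathbb E_ts_t=\eta G(W_t),\qquad\|V_{t+1}-V_t\|\le\sqrt2\,s_t.\tag{1}$$
Put $S(a,t)=\sum_{u=a}^{t-1}s_u$ and $Q(a,t)=\sum_{u=a}^{t-1}\|\Delta_u\|^2$. Expanding the square gives
$$\|W_t-W_a\|^2=Q(a,t)+2\sum_{u=a}^{t-1}\langle\Delta_u,W_u-W_a\rangle.\tag{2}$$

Let $\rho_t=\|\theta_t\|$. Scale invariance makes $\theta_{t+1}-\theta_t$ orthogonal to $\theta_t$, so
$$\rho_{t+1}^2=\rho_t^2+\|\theta_{t+1}-\theta_t\|^2.\tag{3}$$
For $a\le t$ define $A(a,t)=\|\theta_t-\theta_a\|/\rho_t$, and let $\alpha_t=A(t,t+1)$. Since $\rho_t$ is nondecreasing, $A(a,t)\le A(a,u)+A(u,t)$ whenever $a\le u\le t$.

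Let $d_t=\max_jm_j^-(W_t)$. We call $t$ an *error time* if $\min_jm_j(W_t)\le0$.

Finally, fix an integer horizon $H\ge1$ and a level $M\ge2$, and set
$$\Lambda=\log(3K\eta H),\qquad\kappa=1+\Lambda/\eta,\qquad N=H\wedge\zeta\wedge\inf\{t:S(0,t)\ge M\eta\}.$$
Then $N$ is a bounded stopping time and $S(0,N)\le(M+1)\eta$. The constants in Lemmas C.1–C.3 are polynomial in $n,K,\beta,1/\gamma,1/\lambda$ and do not depend on $H$, $M$ or $\eta$.

### C.2 Preparatory Lemmas

We begin with the quantities that the total mass controls.

**Lemma C.1 (Budgets).**

*(a) For $a\le t\le H\wedge\zeta$,*
$$\sum_{u=a}^{t-1}\sum_js_{u,j}m_j^+(W_u)\le\Lambda S(a,t)+1,\qquad\|V_t\|^2\le\|V_0\|^2+2\kappa\eta S(0,t)+2.$$

*(b) $\max_{t\le N}\|V_t\|^2\lesssim\kappa M\eta^2$, $\;Q(0,N)\lesssim\kappa M\eta^2$, and $\sum_{t<N}\alpha_t^2\lesssim\log(\kappa M)$.*

*(c) $\mathbb E\sum_{t<N}\big(d_t/\eta+\mathbf 1\{t\text{ is an error time}\}\big)\lesssim\kappa M$.*

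*Proof.* (a) Since $p_j\le e^{-m_j}$, we have $p_j(m_j-\Lambda)^+\le e^{-\Lambda}$. Hence
$$\sum_js_{u,j}m_j^+(W_u)\le\Lambda s_u+K\eta e^{-\Lambda}\le\Lambda s_u+1/H,$$
and summing proves the first claim. Next, $\|V_{u+1}\|^2\le\|V_u\|^2+2\sum_js_{u,j}m_j(W_u)+2\eta s_u$. Summing again,
$$\|V_t\|^2+2\sum_{u<t}\sum_js_{u,j}m_j^-(W_u)\le\|V_0\|^2+2\kappa\eta S(0,t)+2.\tag{4}$$

(b) The bound on $V_t$ follows from (4) and Assumption 2.2. Put $q_t=\|\theta_{t+1}-\theta_t\|^2$ and $Q_\theta=\sum_{t<N}q_t=\rho_N^2-\rho_0^2$. Regularity gives
$$\rho_t^2q_t\le2\beta^2s_t^2\|V_t\|^2\lesssim\kappa M\eta^3s_t.$$
Since $\rho_t\ge\lambda\eta$, it follows that $q_t\lesssim\kappa M\eta^2$. By (3),
$$Q_\theta^2\le\rho_N^4-\rho_0^4=\sum_{t<N}(2\rho_t^2q_t+q_t^2)\lesssim\kappa M^2\eta^4+\kappa M\eta^2Q_\theta.$$
Thus $Q_\theta\lesssim\kappa M\eta^2$. The head contributes at most $2\eta S(0,N)$ to $Q(0,N)$. Finally, $\alpha_t^2=1-\rho_t^2/\rho_{t+1}^2\le\log(\rho_{t+1}^2/\rho_t^2)$. The sum of these logarithms is $\log(1+Q_\theta/\rho_0^2)\lesssim\log(\kappa M)$.

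(c) Suppose $d_t>0$ is attained by $j=(i,k)$. Then class $k$ has the largest logit on example $i$, so $p_j\ge1/K$. Therefore $\mathbb E_t\sum_js_{t,j}m_j^-(W_t)\ge\eta d_t/(nK)$. Taking expectations in (4) at $t=N$ bounds the first sum. At an error time $G\ge1/(2n)$. By (1), the expected number of error times before $N$ is at most $2n(M+1)$. ∎

Next we bound the nonlinearity of the margins.

**Lemma C.2 (Linearization).** *Let $a\le t<\zeta$ and $A=A(a,t)\le1/\beta$. Put $E=\|V_t\|A+\|V_t-V_a\|$. For every $j$ we have $\|z_j(\theta_t)-z_j(\theta_a)\|\le2\beta A$ and*
$$\big|m_j(W_t)-m_j(W_a)-\langle\nabla m_j(W_t),W_t-W_a\rangle\big|\le2\beta AE,\tag{5}$$
$$\|\nabla m_j(W_t)-\nabla m_j(W_a)\|\le2\beta(A+E/\rho_t).\tag{6}$$

*Proof.* The point $\theta_a$ lies in the smoothness ball of $\theta_t$. On that ball $\|\mathrm Dz_j\|\le\sqrt2\beta/\rho_t$ and $\|\mathrm D^2z_j\|\le\sqrt2\beta/\rho_t^2$, which gives the first claim. Up to sign, the expression in (5) equals
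$$\big\langle V_t,\;z_j(\theta_a)-z_j(\theta_t)-\mathrm Dz_j(\theta_t)(\theta_a-\theta_t)\big\rangle-\big\langle V_t-V_a,\;z_j(\theta_a)-z_j(\theta_t)\big\rangle,$$
and Taylor's theorem applies. In (6), the $V$-component of the difference is $z_j(\theta_t)-z_j(\theta_a)$. The $\theta$-component is $(\mathrm Dz_j(\theta_t)-\mathrm Dz_j(\theta_a))^*V_t+\mathrm Dz_j(\theta_a)^*(V_t-V_a)$. Bounding the three terms proves (6). ∎

Call a time interval in $[0,N)$ *$\mu$-flat* if, for all $a\le t$ in it and all $j$, the left side of (5) is at most $\mu\|W_t-W_a\|$ and the left side of (6) is at most $\mu$. Suppose an interval has mass $S$ and $A(a,t)\le Y\le1/\beta$ for all $a\le t$ in it. By Lemmas C.1(b) and C.2, it is $\mu$-flat with
$$\mu\lesssim Y\sqrt{\kappa M}+S/\eta.\tag{7}$$

The following lemma replaces the fixed separator. It says that SGD can spend a large mass only if the backbone keeps moving.

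**Lemma C.3 (The backbone must travel).** *There is a constant $C_1$ with the following property. Let $B\ge1$, $r=C_1(\kappa+B)$ and $M\ge4r$. Consider a run on which $S(0,N)\ge M\eta$ and $\sum_{t<N}d_t\le BM\eta$. Suppose that $X\ge0$ and $\psi_t\ge0$ satisfy*
$$A(a,t)\le X+\sum_{u=a}^{t-1}\psi_u\qquad\text{for all }a\le t<N.$$
*Then*
$$X+\frac{12r}{M}\sum_{t<N}\psi_t\;>\;\frac{\gamma^2}{100\beta}M^{-1/4}.\tag{8}$$

*Proof.* Call $t<N$ *good* if $d_t\le4B\eta$. At most $M/4$ times are not good, and their steps carry mass at most $M\eta/4$.

Form disjoint windows $[a,\bar a)$ greedily. Each starts at the first unused good time and ends at the first $\bar a\le N$ with $S(a,\bar a)\ge r\eta$. A complete window has mass at most $2r\eta$, and a final incomplete window has mass less than $r\eta\le M\eta/4$. So there are at least $M/(4r)$ complete windows.

By Markov's inequality over the windows, one of them satisfies both
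$$Q(a,\bar a)\le\frac{12r}{M}Q(0,N)\lesssim\kappa r\eta^2\qquad\text{and}\qquad\sum_{u=a}^{\bar a-1}\psi_u\le\frac{12r}{M}\sum_{t<N}\psi_t.$$
Write $S=S(a,\bar a)$. Let $Y$ be the left side of (8), so that $A(a,t)\le Y$ for $a\le t<\bar a$. Suppose (8) fails.

Let $U$ be the separator at $\theta_a$. By Lemma C.2, $\langle U,z_j(\theta_t)\rangle\ge\gamma-2\beta Y\ge\gamma/2$ throughout the window. Hence
$$\|W_{\bar a}-W_a\|\ge\langle U,V_{\bar a}-V_a\rangle\ge\gamma S/2.$$
On the other hand, (5) and $-m_j(W_a)\le4B\eta$ give
$$\langle\Delta_t,W_t-W_a\rangle\le\sum_js_{t,j}m_j^+(W_t)+s_t\Big(4B\eta+2\beta Y\big(\|V_t\|Y+\sqrt2S\big)\Big).$$
Insert both bounds into (2), apply Lemma C.1, and divide by $S^2$. Since $S\ge r\eta$, there is a constant $C'\ge1$, independent of $r$, with
$$\frac{\gamma^2}4\le\frac{C'(\kappa+B)}r+\frac{C'\sqrt{\kappa M}}{r}\,Y^2+6\beta Y.$$
Take $C_1=8C'/\gamma^2$. Then $\gamma^2/8\le\sqrt M\,Y^2+6\beta Y$. This is impossible when $Y\le\gamma^2M^{-1/4}/(100\beta)$. ∎

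The bound on $\sum\alpha_t^2$ does not by itself limit travel, because many short steps could point the same way. The next lemma excludes this between error times.

**Lemma C.4 (Counting).** *Let $R\ge1$, $r_0\ge\Lambda$ and $\mu=\gamma^2/(200R)$. Let $[a,\bar a]\subset[0,N)$ be $\mu$-flat and contain no error time. Suppose that*
$$Q(u,t)\le R^2\max\{S(u,t),r_0\}^2\qquad\text{for all }u\le t\text{ in }[a,\bar a].$$
*Then, for all such $u$ and $t$,*
$$\|W_t-W_u\|\le4R\max\{S(u,t),r_0\}.\tag{9}$$
*Moreover, the steps $a,\dots,\bar a-1$ split into at most $\Gamma$ consecutive runs of mass less than $r_0$ and at most $\Gamma$ single steps, where*
$$\Gamma=\Big(2+400R^2\gamma^{-2}\log\big(1+S(a,\bar a)/r_0\big)\Big)^D.$$

*Proof.* **Step 1: displacement.** Let $u\le u'\le t$ lie in the interval. All margins at $W_u$ are positive. Flatness and Lemma C.1(a) therefore give
$$\sum_{t'=u'}^{t-1}\langle\Delta_{t'},W_{t'}-W_u\rangle\le\Lambda S(u',t)+1+\mu S(u',t)\max_{u\le t'\le t}\|W_{t'}-W_u\|.\tag{10}$$
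Let $y$ be the maximum in (10), and let $r=\max\{S(u,t),r_0\}\ge\Lambda\ge1$. Apply (2) and (10) with $u'=u$, up to the time at which the maximum is attained. This gives $y^2\le(R^2+4)r^2+2ry$, and hence $y\le4Rr$. This proves (9).

**Step 2: no long chains.** Put $\vartheta=\gamma^2/(200R^2)$. We claim that the interval contains no times $t_0<\dots<t_{D+1}$ whose masses $r_i=S(t_{i-1},t_i)$, $1\le i\le D+1$, satisfy $r_i\ge r_0$ and $r_{i+1}\le\vartheta r_i$.

Suppose such times exist, and let $w_i=W_{t_i}-W_{t_{i-1}}$. For $i<k$, with both sums over $t_{k-1}\le t<t_k$,
$$\langle w_k,w_i\rangle=\sum_t\langle\Delta_t,W_t-W_{t_{i-1}}\rangle-\langle w_k,W_{t_{k-1}}-W_{t_i}\rangle-\sum_t\langle\Delta_t,W_t-W_{t_{k-1}}\rangle.$$
We bound the three terms, each with its sign, using $S(t_{i-1},t_k)\le2r_i$ and $S(t_i,t_k)\le2\vartheta r_i$.

- By (9) and (10), the first is at most $2\Lambda r_k+8\mu Rr_ir_k$.
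- By (9), the second is at most $32R^2\vartheta r_ir_k$.
- By (2), the third is at most $Q(t_{k-1},t_k)/2\le R^2r_k^2/2$.

Since $\Lambda\le r_k\le\vartheta r_i$, the vectors $\hat w_i=w_i/r_i$ satisfy
$$\langle\hat w_i,\hat w_k\rangle\le35R^2\vartheta+8\mu R\le\gamma^2/4\qquad(i\ne k).$$

By flatness, each $\hat w_i$ lies within distance $\mu$ of the convex hull of the $D$ vectors $\nabla m_j(W_a)$. This has two consequences. First, $\langle\hat w_i,(U,0)\rangle\ge\gamma-\mu$, where $U$ is the separator at $\theta_a$. Second, any $D+1$ points of that hull are linearly dependent, so there are $c_i$ with $\sum|c_i|=1$ and $\|\sum c_i\hat w_i\|\le\mu$.

Let $w_\pm=\sum_ic_i^\pm\hat w_i$. Then $\langle w_+,w_-\rangle\le\gamma^2/16$, and so
$$(\gamma-\mu)^2\le\|w_++w_-\|^2=\|w_+-w_-\|^2+4\langle w_+,w_-\rangle\le\mu^2+\gamma^2/4.$$
This contradicts $\mu\le\gamma/200$.

**Step 3: counting.** Select the time $a$. Then repeatedly select the first time in the interval at which the mass since the last selected time is at least $r_0$. It suffices to show that at most $\Gamma$ times are selected.

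The values $S(a,t)$ at the selected times form an $r_0$-separated set of diameter at most $S(a,\bar a)$. Call an increasing sequence with $k$ gaps a *$k$-chain* if each gap after the first is at most $\vartheta$ times the preceding gap. By Step 2, our set has no $(D+1)$-chain.

We show by induction that a subset with no $k$-chain has at most $\Gamma^{(k-1)/D}$ points. For $k=1$ it has at most one point. For $k>1$, let $x_0$ be its minimum. Sort the other points into the shells
$$(1+\vartheta)^lr_0\le x-x_0<(1+\vartheta)^{l+1}r_0,\qquad l=0,1,\dots$$
At most $\Gamma^{1/D}-1$ shells are occupied, since $\log(1+\vartheta)\ge\vartheta/2$. A $(k-1)$-chain inside one shell would become a $k$-chain after prepending $x_0$. So the induction hypothesis applies to each shell, and the bound follows. ∎

We can now prove the $\mathcal O(\eta)$ bound on the mass.

**Lemma C.5 (Bounded mass).** *Let $H=\lceil\eta\rceil$. There are constants $M,B,\eta_1$ such that, for $\eta\ge\eta_1$, the following hold on an event $\mathcal E$ of probability at least $1-\delta/4$. We have $N=H\wedge\zeta$ and $S(0,N)<M\eta$, and there are at most $BM$ error times before $N$.*

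*Proof.* Here $\kappa\lesssim1$. We leave $M$ free for now, and hidden constants do not depend on it. By Lemma C.1(c) and Markov's inequality, there is a constant $B\ge1$, independent of $M$, such that
$$\mathcal E=\Big\{\sum_{t<N}\big(d_t/\eta+\mathbf 1\{t\text{ is an error time}\}\big)\le BM\Big\}$$
has probability at least $1-\delta/4$. We work on $\mathcal E$.

Give step $t$ the *load* $\alpha_t^2+s_t/(M\eta)$. By Lemma C.1(b), the total load is $\lesssim\log M$. Mark the steps entering and leaving each error time. Then scan forward, and mark a step whenever it would raise the load accumulated since the last mark above $M^{-6/5}$. The number $J$ of marks satisfies $J\lesssim M^{6/5}\log M$.

The marked steps cut the times $0,\dots,N-1$ into segments. Each segment is either a single time, or contains no error time and has load at most $M^{-6/5}$.

Put $X=M^{-11/20}$. Assume that $M$ is large and that $\lambda\eta M^{-3/5}\ge\Lambda$. We claim that
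$$A(a,t)\le X\quad\text{whenever }a\le t\text{ lie in the same segment.}\tag{11}$$
We use induction on $t$; the case $a=t$ is trivial. The induction hypothesis and $\alpha_{t-1}\le M^{-3/5}$ give $A\le2X$ for all pairs of times in $[a,t]$. Also $S(a,t)\le\eta M^{-1/5}$. By (7), the interval $[a,t]$ is $\mu$-flat with $\mu\lesssim M^{-1/20}$.

Set $r_0=\rho_tM^{-3/5}\ge\Lambda$. The squared $\theta$-steps in $[a,t]$ sum to at most $r_0^2$. Thus every subinterval has $Q\le2S^2+r_0^2$, and Lemma C.4 applies with $R=2$ once $M$ is large. Since $S(a,t)/r_0\le M/\lambda$, we have $\Gamma\lesssim(\log M)^D$.

By (9), each run moves $\theta$ by at most $8r_0$. Each single step moves it by at most $r_0$. Hence
$$A(a,t)\le9\Gamma M^{-3/5}\le X$$
for large $M$. This proves (11).

Let $\psi_t=\alpha_t+X$ on marked steps and $\psi_t=0$ otherwise. By (11) and the triangle inequality, these weights satisfy the hypothesis on $A$ in Lemma C.3. By Cauchy–Schwarz,
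$$\sum_{t<N}\psi_t\le\Big(J\sum_{t<N}\alpha_t^2\Big)^{1/2}+JX\lesssim M^{13/20}\log M.$$
Since $r\lesssim1$, the left side of (8) is $\lesssim M^{-7/20}\log M$. So (8) fails for large $M$.

Fix a constant $M\ge4r$ large enough for all of the above. Then choose $\eta_1$ so that $\lambda\eta M^{-3/5}\ge\Lambda$ for $\eta\ge\eta_1$. Lemma C.3 forces $S(0,N)<M\eta$, and therefore $N=H\wedge\zeta$. ∎

The last lemma gives descent at small loss.

**Lemma C.6 (Conditional descent).** *There is a constant $c_0\le1/(4n)$ with the following property. If $t<\zeta$, $v\ge1$, $\|V_t\|\le v\eta$ and $\eta L(W_t)v^4\le c_0$, then*
$$\mathbb E_tL(W_{t+1})\le L(W_t)-\frac{\eta\gamma^2}8L(W_t)^2.$$

*Proof.* Write $L=L(W_t)$ and $G=G(W_t)$. Since $\rho_t\ge\lambda\eta$, we have $\|\nabla m_j(W_t)\|\lesssim v$. By (1), $\|\Delta_t\|\lesssim v\eta L$. For small $c_0$, the point $\theta_{t+1}$ therefore lies in the smoothness ball of $\theta_t$.

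Let $\varepsilon_j=m_j(W_{t+1})-m_j(W_t)$. Expanding around $W_t$ as in Lemma C.2,
$$|\varepsilon_j-\langle\nabla m_j(W_t),\Delta_t\rangle|\lesssim v\|\Delta_t\|^2\lesssim v^3\eta^2L^2,\qquad|\varepsilon_j|\lesssim v^2\eta L.$$
In particular $|\varepsilon_j|\le1$ for small $c_0$. With sums over the pairs $j$ that belong to example $i$,
$$\ell_i(W_{t+1})-\ell_i(W_t)=\log\Big(1+\sum_jp_j(e^{-\varepsilon_j}-1)\Big)\le\sum_jp_j(-\varepsilon_j+\varepsilon_j^2).$$
Average over $i$ and take expectations. Since $G\le L$, for some constant $C$,
$$\mathbb E_tL(W_{t+1})\le L-\eta\|\nabla L(W_t)\|^2+Cv^4\eta^2L^3.$$
Pairing the gradient with the separator gives $\|\nabla L(W_t)\|\ge\gamma G$. Every $\ell_i$ is at most $nL\le1$, so $G\ge L/2$. The claim follows once $Cc_0\le\gamma^2/8$. ∎

### C.3 Proof of Theorem 4.1

> **Proof Roadmap.** In $T$ steps the backbone travels a relative distance $\widetilde{\mathcal O}(\sqrt T)$. We compare this with Lemma C.3.

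Take $H=T$, so that $\kappa\lesssim\log T$. Let $M=C_2T^{2/3}\log^2T$ for a large constant $C_2$. If $M>T$, the theorem follows from $G\le1$. So assume $M\le T$.

By Lemma C.1(c), with probability at least $1-\delta/2$ we have $\sum_{t<N}d_t\le BM\eta$, for some $B\lesssim\log T$. Then $r\lesssim\log T$ in Lemma C.3. Take $X=0$ and $\psi_t=\alpha_t$. By Cauchy–Schwarz and Lemma C.1(b),
$$\frac{12r}M\sum_{t<N}\alpha_t\lesssim\frac{T^{1/2}\log^{3/2}T}M=C_2^{-3/4}M^{-1/4}.$$
A polynomially large $C_2$ ensures that $M\ge4r$ and that (8) fails. Hence $S(0,N)<M\eta$ and $N=T\wedge\zeta$.

By (1), $\mathbb E\sum_{t<N}G(W_t)\le M+1$. So this sum is at most $2(M+1)/\delta$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

### C.4 Proof of Theorem 4.2

> **Proof Roadmap.** Bounded mass gives bounded gradients. Lemma C.4 then limits the number of steps with noticeable mass, which bounds the entrance time. A supermartingale that also tracks the norm of the head keeps the loss small afterwards.

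Take $H$, $M$ and $\mathcal E$ from Lemma C.5, and let $\eta$ be large. By Lemma C.1(b) there is a constant $v_*\ge1$ with $\|V_t\|\le v_*\eta$ for $t\le N$. Hence there is a constant $R\ge1$ with $\|\nabla m_j(W_t)\|\le R$ for $t<N$. Set
$$\sigma=\frac{\delta c_0}{4v_*^4}.$$

**Entrance.** Work on $\mathcal E$. Mark the steps adjacent to error times. Also mark a step whenever it would raise the mass since the last mark above $c_1\eta$, where $c_1$ is a small constant. There are $\lesssim1$ marks.

Within each resulting segment, $Q(a,t)\le R^2S(a,t)^2$ and $A(a,t)\le Rc_1/\lambda$. By (7), the segment is $\gamma^2/(200R)$-flat if $c_1$ is small enough. Apply Lemma C.4 with $r_0=\Lambda\lesssim\log\eta$ to each segment that has more than one time. Over such a segment, the sum of $\min\{s_t,1\}$ is at most $\Gamma(\Lambda+1)$, where $\Gamma\lesssim(\log\eta)^D$. So there is a constant $C_3$ such that, on $\mathcal E$,
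$$\sum_{t<H\wedge\zeta}\min\{s_t,1\}\le P:=C_3(\log\eta)^{D+1}.\tag{12}$$

If $t<\tau\wedge\zeta$, some example $i$ has $\ell_i(W_t)>\sigma/\eta$. Then $1-e^{-\ell_i}\ge\sigma/(2\eta)$, so $\min\{s_t,1\}\ge\omega_{t,i}\sigma/2$. Consequently
$$\mathbb E_t\min\{s_t,1\}\ge\frac{\sigma}{2n}.$$

Let $N'$ be the minimum of $\tau$, $\zeta$, $H$ and the first $t$ with $\sum_{u<t}\min\{s_u,1\}>P$. The last display gives $\mathbb EN'\le2n(P+1)/\sigma$. So with probability at least $1-\delta/4$,
$$N'\le\frac{8n(P+1)}{\sigma\delta}.$$
For large $\eta$ the right side is less than $H$. On $\mathcal E$, inequality (12) then forces $N'=\tau\wedge\zeta$. This proves part 1. On the same event, $\tau<\zeta$ implies $\tau\le N$, and hence $\|V_\tau\|\le v_*\eta$.

**Permanent stability.** Parts 2 and 3 are vacuous unless $\tau<\zeta$. Condition on a history up to $\tau$ with $\tau<\zeta$ and $\|V_\tau\|\le v_*\eta$. For $t\ge\tau$ define
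$$v_t=v_*+\sqrt2\,S(\tau,t)/\eta,\qquad Z_t=\eta L(W_t)v_t^4.$$
By (1), $\|V_t\|\le v_t\eta$. Let $\chi$ be the first $t\ge\tau$ with $Z_t>c_0$ or $t=\zeta$.

For $\tau\le t<\chi$ we have $nL(W_t)\le1$. By (1),
$$v_{t+1}^4\le v_t^4\big(1+\sqrt2\,nL(W_t)\big)^4\le v_t^4\big(1+33nL(W_t)\big).$$
If $\eta\ge264n/\gamma^2$, Lemma C.6 now gives
$$\mathbb E_tZ_{t+1}\le Z_t\Big(1-\frac{\eta\gamma^2}8L(W_t)\Big)\big(1+33nL(W_t)\big)\le Z_t.$$
Thus $Z_{t\wedge\chi}$ is a nonnegative supermartingale with $Z_\tau\le\delta c_0/4$. By the maximal inequality, it ever exceeds $c_0$ with probability at most $\delta/4$. Outside that event, $\chi=\zeta$ and part 2 holds.

**Last-iterate convergence.** Under the same conditioning, let
$$y_k=\mathbb E\big[L(W_{\tau+k})\mathbf 1\{\tau+k<\chi\}\big].$$
Lemma C.6 and Jensen's inequality give $y_{k+1}\le y_k-\frac{\eta\gamma^2}8y_k^2$. While these numbers are positive, $1/y_{k+1}\ge1/y_k+\eta\gamma^2/8$. Hence $y_k\le8/(\eta\gamma^2k)$ for all $k\ge1$.

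If $\tau<T$, apply Markov's inequality at $k=T-\tau$, which is fixed by the conditioning. The probability that $T<\chi$ and the bound in part 3 fails is at most $\delta/4$.

**Union bound.** We have excluded four events, each of probability at most $\delta/4$. ∎

### C.5 Proof of Corollary 4.3

Take $c=(2C)^{-1/(D+1)}$, with $C$ from Theorem 4.2. Part 1 of that theorem gives $\tau\wedge\zeta\le T/2$. If $\zeta>T$, then $T-\tau\ge T/2$, and part 3 gives the claim. ∎

### C.6 Proof of Proposition 4.4

Take $n=1$, $K=2$, $y_1=1$, $\theta\in\mathbb R$ and $h(\theta)=(\cos(\theta/\eta),\sin(\theta/\eta))$. With $w=V(e_1-e_2)$, the margin is $m=\langle w,h(\theta)\rangle$. One step of SGD is
$$w\mapsto w+2s\,h(\theta),\qquad\theta\mapsto\theta+s\langle w,h'(\theta)\rangle,\qquad s=\frac\eta{1+e^m}.$$
By the intermediate value theorem, some $s_*\in(\eta/2,\eta)$ satisfies $s_*=\eta/(1+e^{-s_*})$. Start from
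$$\theta_0=2\pi\eta,\qquad w_0=(-s_*,\ \pi\eta^2/s_*),\qquad V_0=(w_0/2,\,-w_0/2).$$
Then $\|V_0\|\le5\eta$, $m=-s_*$ and $s=s_*$.

The first step leads to $\theta_1=3\pi\eta$ and $w_1=(s_*,\pi\eta^2/s_*)$. The margin is again $-s_*$, and the second step returns to $(V_0,\theta_0)$. So the loss always equals $\log(1+e^{s_*})\ge\eta/2$.

Both points are regular. The feature has norm $1$, so it is separable with margin $\sqrt2$. Moreover $\|h'\|=1/\eta$, $\|h''\|=1/\eta^2$ and $\theta_t^2\le9\pi^2\eta^2\le100\eta^2$. ∎

## Appendix D. Proofs for Deep Neural Networks

### D.1 Proof of Theorem 5.1

The backbone is scale invariant and $\|h\|=1$. For fixed frequencies, it is $C^2$ on the compact shell $1/2\le\|\theta\|\le3/2$. After rescaling, the smoothness condition holds at every $\theta\ne0$ with a single $\beta$.

Each coupling layer is invertible whatever its weights. So the points $\phi_i=\phi(\theta;x_i)$ are distinct for every $\theta$. The Gaussian kernel matrix $(e^{-\|\phi_i-\phi_{i'}\|^2/2})_{i,i'}$ of distinct points is positive definite. By compactness of the unit sphere, its smallest eigenvalue is at least some $2\varepsilon>0$, uniformly in $\theta$.

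Let $\mathbf H$ be the matrix with columns $h(\theta;x_i)$. Then
$$(\mathbf H^\top\mathbf H)_{ii'}=\frac1\nu\sum_{l\le\nu}\cos\langle\xi_l,\phi_i-\phi_{i'}\rangle.$$
Almost surely, $\frac1\nu\sum_l\cos\langle\xi_l,u\rangle\to e^{-\|u\|^2/2}$ uniformly on compact sets. Indeed, the strong law gives convergence on a countable dense set, and the Lipschitz constants $\frac1\nu\sum_l\|\xi_l\|$ stay bounded. Hence, for all large $\nu$, we have $\mathbf H^\top\mathbf H\succeq\varepsilon I$ for every $\theta$.

Let $\mathbf Y\in\mathbb R^{n\times K}$ contain the one-hot labels, and put $V=\mathbf H(\mathbf H^\top\mathbf H)^{-1}\mathbf Y$. Then $\mathbf H^\top V=\mathbf Y$, so every margin equals $1$. Also $\|V\|^2\le n/\varepsilon$. Thus $U=V/\|V\|$ separates the features with margin at least $\gamma=\sqrt{\varepsilon/n}$. ∎

### D.2 Proof of Theorem 5.2

In this proof, hidden factors may depend on the network, the data and $\lambda$, but not on $\eta$.

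Identity (3) holds for each block separately. So block norms never decrease, and all steps are defined. Extending a linear separator of the data by zeros gives one unit matrix $U$ and one $\gamma\in(0,1]$ with $\langle U,z_j(\theta)\rangle\ge\gamma$ for all $j$ and $\theta$.

Take $H=\lceil\eta\rceil$, so that $\kappa\lesssim1$. The proof of Lemma C.1(a) uses regularity only through $\|h\|\le1$, so it applies for all $t\le H$. It gives
$$\gamma S(0,t)\le\langle U,V_t-V_0\rangle\lesssim\eta+\sqrt{\eta S(0,t)}.$$
Hence $S(0,t)\lesssim\eta$ and $\|V_t\|\lesssim\eta$.

By blockwise scale invariance and compactness, the derivative of $g$ with respect to a block is at most a fixed number divided by the norm of that block. So each block moves by a total of $\lesssim S(0,H)\max_{t\le H}\|V_t\|/(\lambda\eta)\lesssim\eta$.

All block norms are therefore of order $\eta$ up to time $H$. Thus $\theta_t/\|\theta_t\|$ stays in a compact set, independent of $\eta$, on which all blocks are nonzero. The backbone is $C^2$ on a neighborhood of this set. So the smoothness condition holds with a single $\beta$ for all $t\le H$, and $\zeta>H\ge\eta$. ∎
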